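\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}[lemma]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\NS}{NS_{\delta}[f]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\title{Approximating the noise sensitivity of a monotone Boolean function\\ along a random chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rubinfeld and Vasilyan proved that the \emph{noise sensitivity} $\NS$ of a monotone function $f:\{0,1\}^n\to\{0,1\}$ can be estimated with relative error $\epsilon$ from $O\big(\frac{\sqrt n\,\delta\log^{1.5}n}{\NS\,\epsilon^3}\big)$ queries, provided that $1/n\le\delta\le 1/(\sqrt n\log n)$ and $\NS\ge 1/n^C$. We give a short, elementary proof of this theorem. It also improves the bound to $O\big(\frac{\sqrt n\,\delta\log n}{\NS\,\epsilon^2}\big)$, for every non-constant monotone $f$.

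Our algorithm is ordinary sampling, carried out in batches. We rearrange the coordinates of the samples in a batch so that they share one random chain of the hypercube. A single binary search on this chain then settles all but two of them on average. Every sample keeps exactly the right distribution, so the analysis needs only a bound on the largest binomial coefficient and Chebyshev's inequality.
\end{abstract}

\section{Introduction}

Let $x$ be a uniformly random point of $\{0,1\}^n$, and let $z$ be a copy of $x$ in which each bit has been flipped independently with probability $\delta$. The noise sensitivity of $f:\{0,1\}^n\to\{0,1\}$ is $\NS=\Pr[f(x)\ne f(z)]$. The notion goes back to Benjamini, Kalai and Schramm \cite{BKS}. Its uses in learning, social choice and hardness of approximation are described in \cite{OD}.

We consider the number of queries to $f$ needed to estimate $\NS$ with relative error $\epsilon$. Standard sampling, which evaluates $f$ on independent pairs $(x,z)$, uses $O(1/(\NS\epsilon^2))$ queries. For general functions and small constant $\epsilon$, this is optimal \cite[Appendix B]{RV}.

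Monotone functions are easier. Ron, Rubinfeld, Safra and Weinstein \cite{RRSW} showed this for a related quantity, the total influence, where short random walks save a factor of about $\sqrt n$. The journal version, with Samorodnitsky \cite{RRSSW}, obtains a simpler and faster algorithm from a chain decomposition of the hypercube. Rubinfeld and Vasilyan \cite{RV} then carried the random walk method over to noise sensitivity. They left open whether chains could help there too \cite[Subsection 1.4]{RV}, and we know of no other proof of their theorem. Here we show that a uniformly random maximal chain gives both a simpler proof and a better bound.

\subsection{Results}

The main theorem of \cite{RV} is the following.

\begin{theorem}[Rubinfeld and Vasilyan]\label{thm:RV}
Fix a constant $C$, and let $1/n\le\delta\le 1/(\sqrt n\log n)$. Given oracle access to a monotone $f:\{0,1\}^n\to\{0,1\}$ with $\NS\ge 1/n^C$, one can compute a $(1\pm\epsilon)$-multiplicative approximation of $\NS$, with probability at least $2/3$, in polynomial time\footnote{Here, as for the algorithm of \cite{RV}, the time is polynomial in $n$ and $1/\epsilon$. We count an oracle call, an arithmetic operation, a toss of a $\delta$-biased coin and a choice of a random index as one step each. Logarithms are in base $2$.} and with an expected number of queries
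\[
O\left(\frac{\sqrt n\,\delta\log^{1.5}n}{\NS\,\epsilon^3}\right).
\]
\end{theorem}

We deduce it from a stronger statement.

\begin{theorem}\label{thm:main}
Let $0<\delta\le 1/2$ and $0<\epsilon\le1$, and put $k=\lceil 1/(2\delta\sqrt n)\rceil$. Given oracle access to a non-constant monotone $f:\{0,1\}^n\to\{0,1\}$, one can compute a $(1\pm\epsilon)$-multiplicative approximation of $\NS$, with probability at least $2/3$, in expected time $O(n/(\NS\epsilon^2))$ and with an expected number of queries at most
\[
\frac{800\,(4+\log k)}{k\cdot\NS\,\epsilon^2}.
\]
\end{theorem}

\noindent\textbf{Remark:} For $\delta\ge1/n$ this is $O\big(\frac{\sqrt n\,\delta\log n}{\NS\epsilon^2}\big)$, which saves a factor of $\sqrt{\log n}/\epsilon$ over Theorem \ref{thm:RV}. For $\delta\ge 1/(2\sqrt n)$ we have $k=1$ and recover the cost of standard sampling. Constant functions have noise sensitivity zero, and can be recognized by querying $0^n$ and $1^n$.

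\subsection{Algorithm overview}

By symmetry, it is enough to count the samples with $f(x)=1$ and $f(z)=0$. Let $y=x\wedge z$ be the bitwise AND. Since $f$ is monotone, such a sample also has $f(y)=0$. Thus $z$ is worth querying only when $f(x)=1$ and $f(y)=0$.

Independent samples would each need their own queries at $x$ and $y$. Instead, we take a batch of $k$ samples and rearrange the coordinates of each, so that all the points $x$ and $y$ of the batch lie on one random chain from $0^n$ to $1^n$. The function changes value once along this chain, so one binary search evaluates it at all $2k$ points.

The points $y$ and $x$ of a sample bound a segment of the chain. This segment has expected length $\delta n/2$, and its position is spread over about $\sqrt n$ levels. So wherever the value of $f$ changes, the segment contains that place with probability $O(\delta\sqrt n)=O(1/k)$. We use this estimate twice. It shows that few points $z$ have to be queried, and it shows that sharing a chain does little harm to the variance. As a result, $O(1+\log k)$ queries do the work of $k$ independent samples.

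\subsection{Relation to earlier techniques}

The proof in \cite{RV} writes $\NS/2$, up to two bad events, as a product of two probabilities. One factor is obtained from the influence estimator of \cite{RRSW}. The other needs three samplers, for influential edges, for path lengths, and for paths through a given edge. Each sampler is only approximately correct, and the errors are controlled by comparing binomial coefficients near the middle of the hypercube. Our samples have the exact distribution, and we need none of these steps.

Several ideas that we do use come from earlier work. Passing through $y$ (Observation \ref{obs:meet}) is the \emph{descending-ascending view} of \cite{RV}, where binary search along a monotone path also appears. Letting one path stand in for many samples is the idea behind \cite{RRSW}. One random ordering of the coordinates serves all Hamming weights at once in the permutation Monte Carlo methods of network reliability \cite{EGL} and percolation \cite{NZ}, and the monotonicity tester of \cite{CS} draws its points from a random maximal chain. Sampling until a set number of successes is standard \cite{DKLR}, and is used in both \cite{RRSW} and \cite{RV}. What we add is the alignment of many noisy pairs with one chain, and its analysis in Lemma \ref{lem:batch}.

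\subsection{Possibilities of improvement}

Rubinfeld and Vasilyan also give lower bounds, which match Theorem \ref{thm:RV} up to a factor of $n^{o(1)}$ for constant $\epsilon$. We do not revisit those. The term $\log k$ in Theorem \ref{thm:main} comes only from the binary search, and we do not know whether it can be removed.

\section{Preliminaries}

\subsection{The hypercube}

For $u,v\in\{0,1\}^n$ we write $u\preceq v$ if $u_i\le v_i$ for all $i$. The \textbf{level} $L(v)$ is the number of ones in $v$.

\begin{definition}
The \textbf{chain} of a permutation $\pi$ of $[n]$ is the sequence $v^0\preceq v^1\preceq\dots\preceq v^n$, where $v^l$ has ones exactly in positions $\pi(1),\dots,\pi(l)$.
\end{definition}

We use the following standard bound on the size of a level. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:binom}
For all integers $m\ge1$ and $j$, we have $2^{-m}\binom mj\le 1/\sqrt m$.
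\end{lemma}

\subsection{Boolean functions}

A function $f$ is \textbf{monotone} if $u\preceq v$ implies $f(u)\le f(v)$. From now on $f$, $\delta$, $\epsilon$ and $k$ are as in Theorem \ref{thm:main}. Let $T_\delta$ be the distribution of the pair $(x,z)$ in the definition of noise sensitivity. We view a pair as a $2\times n$ matrix with rows $x$ and $z$. Under $T_\delta$ the columns $x_iz_i$ are independent. They equal $11$ and $00$ with probability $(1-\delta)/2$ each, and $10$ and $01$ with probability $\delta/2$ each. In particular every pair has positive probability, so $\NS>0$.

\begin{definition}
A pair $(x,z)$ is a \textbf{success} if $f(x)=1$ and $f(z)=0$. It is a \textbf{candidate} if $f(x)=1$ and $f(y)=0$, where $y=x\wedge z$.
\end{definition}

\begin{observation}\label{obs:meet}
A pair drawn from $T_\delta$ is a success with probability $\NS/2$. Every success is a candidate.
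\end{observation}
\begin{proof}
Exchanging $x$ and $z$ preserves $T_\delta$, which gives the first claim. The second holds because $y\preceq z$.
\end{proof}

\section{Sampling along a random chain}

\subsection{Aligning a pair with a chain}

To \textbf{align} a pair $(x,z)$ with a permutation $\pi$, rearrange its columns so that, read in the order $\pi(1),\dots,\pi(n)$, they are sorted as follows (the third row is $y=x\wedge z$):
\[
\begin{array}{c|cccc}
x & 1\cdots1 & 1\cdots1 & 0\cdots0 & 0\cdots0\\
z & 1\cdots1 & 0\cdots0 & 1\cdots1 & 0\cdots0\\ \hline
y & 1\cdots1 & 0\cdots0 & 0\cdots0 & 0\cdots0
\end{array}
\]
This puts $x$ and $y$ on the chain of $\pi$, and leaves $L(x)$ and $L(y)$ unchanged.

\begin{observation}\label{obs:align}
If a pair drawn from $T_\delta$ is aligned with an independent, uniformly random $\pi$, the result again has distribution $T_\delta$.
\end{observation}
\begin{proof}
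Condition on the number of columns of each of the four types. The original pair is uniform among the pairs with these counts, because its columns are independent and identically distributed. So is the aligned pair, because it is a uniformly random rearrangement of one fixed pair with these counts.
\end{proof}

One batch of samples is processed as follows.

\algbox{\textbf{Algorithm $\mathcal S$} (one batch)
\begin{enumerate}[noitemsep,topsep=3pt]
\item Choose a uniformly random permutation $\pi$ of $[n]$.
\item Draw $k$ independent pairs from $T_\delta$ and align each with $\pi$. Call the results $(x^1,z^1),\dots,(x^k,z^k)$, and let $y^j=x^j\wedge z^j$.
\item The $2k$ points $x^j,y^j$ lie on the chain of $\pi$. Sort them by level, and find the value of $f$ at all of them by one binary search.
\item For each $j$ with $f(x^j)=1$ and $f(y^j)=0$, query $f(z^j)$. Return the number $N$ of these queries whose answer is $0$.
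\end{enumerate}}

\subsection{Main lemmas}

The first lemma says that the segment from $y$ to $x$ is unlikely to cross any given level.

\begin{lemma}\label{lem:cross}
Let $(x,z)$ be drawn from $T_\delta$ and let $y=x\wedge z$. For every integer $t$,
\[
\Pr[L(y)<t\le L(x)]\le 2\delta\sqrt n .
\]
\end{lemma}
\begin{proof}
Condition on the set of flipped coordinates, and let $d$ be its size. The point $x$ is still uniform. The point $y$ is zero on the flipped coordinates and agrees with $x$ elsewhere. Hence $L(y)$ is a sum of $n-d$ independent fair bits, and $L(x)\le L(y)+d$. The event therefore requires $L(y)$ to take one of the $d$ values $t-d,\dots,t-1$.

If $d\le 3n/4$, Lemma \ref{lem:binom} bounds the probability of this by $d/\sqrt{n-d}\le 2d/\sqrt n$. If $d>3n/4$, the bound $2d/\sqrt n$ still holds, since it exceeds $1$. Now average over the flipped set, using $\E[d]=\delta n$.
\end{proof}

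\begin{lemma}\label{lem:batch}
Let $\mu=k\cdot\NS/2$. The output of $\mathcal S$ satisfies $\E[N]=\mu$ and $\E[N^2]\le2\mu$. The algorithm takes time $O(kn)$, and its expected number of queries is at most $4+\log k$.
\end{lemma}
\begin{proof}
Step 4 examines every candidate, so $N$ is the number of successes among the $k$ aligned pairs. Observations \ref{obs:meet} and \ref{obs:align} give $\E[N]=\mu$.

Now condition on $\pi$, which makes the $k$ aligned pairs independent and identically distributed. Let $p_\pi$ be the probability that a given one is a candidate, and let $q_\pi\le p_\pi$ be the probability that it is a success. Let $t$ be the lowest level at which $f$ equals $1$ on the chain of $\pi$. An aligned pair is a candidate exactly when $L(y)<t\le L(x)$. These two levels are those of the pair before alignment, which was drawn independently of $\pi$. So Lemma \ref{lem:cross} gives $p_\pi\le2\delta\sqrt n$, and by the choice of $k$,
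\begin{equation}\label{eq:key}
(k-1)\,q_\pi\le(k-1)\,p_\pi\le1 .
\end{equation}

Given $\pi$, the count $N$ is binomial with parameters $k$ and $q_\pi$. By \eqref{eq:key},
\[
\E[N^2\mid\pi]=kq_\pi\big(1+(k-1)q_\pi\big)\le 2kq_\pi=2\,\E[N\mid\pi].
\]
Averaging over $\pi$ gives $\E[N^2]\le2\mu$.

Again by \eqref{eq:key}, step 4 makes $kp_\pi\le2$ queries in expectation. In step 3, $f$ is non-decreasing along the sorted list of $2k$ points, so $\lceil\log(2k+1)\rceil\le 2+\log k$ queries suffice. Finally, choosing $\pi$ and handling each pair take time $O(n)$, and the levels can be bucket sorted in time $O(n+k)$.
\end{proof}

\subsection{The estimation algorithm}

Since $\NS$ is not known in advance, we run batches until we have seen enough successes.

\algbox{\textbf{Noise sensitivity estimator}
\begin{enumerate}[noitemsep,topsep=3pt]
\item Set $r=100/\epsilon^2$.
\item Run $\mathcal S$ repeatedly, with fresh randomness, until its outputs add up to at least $r$. Let $B$ be the number of runs.
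\item Return $2r/(kB)$.
\end{enumerate}}

The guarantee for this stopping rule is a routine consequence of Chebyshev's inequality, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:stop}
Let $N_1,N_2,\dots$ be independent, identically distributed, non-negative random variables with mean $\mu>0$ and $\E[N_i^2]\le2\mu$. Let $0<\epsilon\le1$ and $r=100/\epsilon^2$, and let $B$ be the least $m$ with $N_1+\dots+N_m\ge r$. Then $\E[B]\le4r/\mu$, and with probability at least $2/3$,
\begin{equation}\label{eq:good}
\frac{\mu}{1+\epsilon}\le\frac rB\le(1+\epsilon)\mu .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:batch}, we may apply Lemma \ref{lem:stop} to the outputs of $\mathcal S$, with $\mu=k\cdot\NS/2$. Multiplying \eqref{eq:good} by $2/k$ shows that, with probability at least $2/3$, the estimate lies between $(1-\epsilon)\NS$ and $(1+\epsilon)\NS$.

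Let $Q_i$ be the number of queries in the $i$-th run. The event $B\ge i$ depends only on the earlier runs, so it is independent of $Q_i$. The expected total number of queries is therefore
\[
\sum_{i\ge1}\Pr[B\ge i]\,\E[Q_i]\le\E[B]\,(4+\log k)\le\frac{800\,(4+\log k)}{k\cdot\NS\,\epsilon^2}.
\]
In the same way, the expected time is $\E[B]\cdot O(kn)=O(n/(\NS\epsilon^2))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:RV}]
The function is non-constant because $\NS>0$. We have $1/k\le2\delta\sqrt n$, and $k\le n$ since $\delta\ge1/n$. So Theorem \ref{thm:main} gives $O\big(\frac{\sqrt n\,\delta\log n}{\NS\epsilon^2}\big)$ queries and time $O(n^{C+1}/\epsilon^2)$ in expectation. The time bound can also be met in the worst case. Indeed, \eqref{eq:good} implies $B\le 2r/\mu\le 4rn^C/k$, so we may halt after that many runs and still succeed with probability at least $2/3$.
\end{proof}

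\appendix
\section{Appendix: proofs of the standard estimates}\label{app}

\subsection{Proof of Lemma \ref{lem:binom}}

For both $m=2s-1$ and $m=2s$, the largest value of $2^{-m}\binom mj$ is $a=4^{-s}\binom{2s}{s}=\prod_{i=1}^s\frac{2i-1}{2i}$. It satisfies
\[
a^2\le\prod_{i=1}^s\frac{2i-1}{2i}\cdot\frac{2i}{2i+1}=\frac1{2s+1}\le\frac1m ,
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:stop}}

From $\mu^2\le\E[N_1^2]\le2\mu$ we get $\mu\le2\le\epsilon r/2$. Write $S_m=N_1+\dots+N_m$, and set
\[
a=\left\lfloor\frac{r}{(1+\epsilon)\mu}\right\rfloor,\qquad b=\left\lfloor\frac{(1+\epsilon)r}{\mu}\right\rfloor .
\]
Then
\[
\E[S_a]\le\frac{r}{1+\epsilon}\le r-\frac{\epsilon r}2,\qquad
\E[S_b]\ge(1+\epsilon)r-\mu\ge r+\frac{\epsilon r}2,
\]
and both sums have variance at most $2\mu b\le4r$. By Chebyshev's inequality, each of the events $S_a\ge r$ and $S_b<r$ has probability at most $4r/(\epsilon r/2)^2=0.16$. With probability at least $0.68$ neither occurs. In that case $a+1\le B\le b$, which gives \eqref{eq:good}.

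For the expectation, cut the sequence into blocks of $b$ terms. If $B>jb$, then each of the first $j$ blocks has sum less than $r$, and this has probability at most $0.16^j$. Hence $\E[B]\le b\sum_{j\ge0}0.16^j\le2b\le4r/\mu$. \qed

\end{document}
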